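\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\poly}{poly}

\title{The Cost of Unifying ResNet and Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax units and residual connections are two basic components of large language models. Song, Wang and Yin combined them in soft-residual regression, which fits
\begin{align*}
\langle \exp(Ax)+Ax,{\bf 1}_n\rangle^{-1}(\exp(Ax)+Ax)
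\end{align*}
to a target $b$, and they analyzed a Newton method started close to the optimum. We study how far such a guarantee can be extended when no warm start is given and $m$ samples share the vector $x$.

For softmax, fitting any number of samples exactly is a linear system. With the residual term, we prove that exact fitting is complete for $\exists\R_{\exp}$, the existential theory of the reals with exponentiation, although the model has no hidden layer. This holds with $n=2$, three fixed targets, and normalizers bounded below by a positive constant. The smallest exact fit can have logits as large as a tower of $\Omega(m)$ exponentials.

We also determine the dependence on $m$ when a bounded exact fit is promised. Loss $\epsilon$ can be reached without a warm start in time $\N^{O(m)}$, where $\N$ counts the input length, the norm bound and $\log(1/\epsilon)$. Under the Exponential Time Hypothesis, time $\N^{\Omega(m)}$ is necessary. Already for one sample, no loss that vanishes only at the target makes the problem convex.
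\end{abstract}

\section{Introduction}

Softmax regression \cite{dls23} isolates the normalization step of an attention layer. It asks for $x\in\R^d$ such that $\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)$ is close to a given vector $b$. Song, Wang and Yin \cite{swy23} added a skip connection in the manner of ResNet, replacing $\exp(Ax)$ by $\exp(Ax)+Ax$. A training set has many samples, and each has its own normalizer, like the rows of an attention matrix in \cite{gsx23}. We therefore state the problem for $m$ samples. The case $m=1$ is the objective of \cite[Definition 1.4]{swy23}.

\begin{definition}[Soft-residual regression with $m$ samples]\label{def:problem}
An instance consists of matrices $A_1,\dots,A_m\in\Q^{n\times d}$, stacked into $A\in\Q^{mn\times d}$, and probability vectors $b_1,\dots,b_m\in\Q^n$. Let $u(t):=e^t+t$, applied entrywise, and let
\begin{align*}
\alpha_j(x):=\langle u(A_jx),{\bf 1}_n\rangle,\qquad f_j(x):=\alpha_j(x)^{-1}u(A_jx),\qquad L(x):=0.5\sum_{j=1}^m\|f_j(x)-b_j\|_2^2 .
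\end{align*}
The entries of $Ax$ are the logits, and the $\alpha_j(x)$ are the normalizers. An exact fit is a vector $x\in\R^d$ with nonzero normalizers and $L(x)=0$.
\end{definition}

For $m=1$, Theorem 9.1 of \cite{swy23} states that accuracy $\epsilon$ is reached in a number of approximate Newton steps logarithmic in $1/\epsilon$. It assumes that $\|A\|$ and $\|x^*\|_2$ are at most $R$, where $x^*$ is the optimum, and that the initial point is within a distance proportional to $n^{-1.5}\exp(-30R^2)$ of $x^*$. The supporting lemmas also assume that the normalizer is at least some $\beta>0$. The most favorable setting for removing the warm start is the one in which the data can be fitted exactly.

\begin{definition}[Cold-start problem]\label{def:cold}
The input is an instance, an integer $R\ge1$, and powers of two $\beta,\epsilon\in(0,1)$. It is promised that $\|A\|\le R$ and that some exact fit $x^*$ has $\|x^*\|_2\le R$ and all normalizers at least $\beta$. The goal is to output $x\in\Q^d$ with positive normalizers and $L(x)\le\epsilon$. We write $\N$ for the bit length of the instance plus $R+\log_2(1/(\beta\epsilon))$.
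\end{definition}

For softmax, exact fitting is linear algebra: after taking logarithms, each unknown normalizer is an additive shift. For $\exp(Ax)+Ax$ without normalization, the exact fits again form an affine space, since $u$ is invertible. We show that the skip connection and the normalization together change the problem completely. The formal statements are Theorems~\ref{thm:complete} and~\ref{thm:cold}.
\begin{itemize}
\item Deciding whether an exact fit exists is $\exists\R_{\exp}$-complete. It is as hard as solving an arbitrary system of real equations built from $+$, $\times$ and $\exp$. With bounded logits it is still $\exists\R$-hard.
\item The cold-start problem can be solved in time $\N^{O(m)}$, and this exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Thus, for realizable data, the warm start can be removed in polynomial time for any fixed number of samples, but not for a growing number.
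\item For $m=1$, the exact fits can fall into $n/4$ different path components. Hence the nonconvexity cannot be repaired by changing the loss.
\end{itemize}

The difficulty in the first result is that a sample only says that two values of $u$ have a given ratio. It gives no access to $e^t$ alone, and no constant is available. We separate $e^t$ from $t$ by a change of coordinates that turns a sample into the equation
\begin{align*}
ge^{-g}=ke^{(k+1)\delta}-(k+1)e^{k\delta}.
\end{align*}
When two samples share $g$, the left side cancels and a polynomial relation between exponentials remains. We recover addition of exponentials from such relations, and then all of real exponential arithmetic.

\paragraph{Roadmap}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} collects notation and tools. Section~\ref{sec:rewrite} rewrites samples as equations. Section~\ref{sec:local} expresses the exponential on one interval, and Section~\ref{sec:global} extends this to all real arithmetic. Section~\ref{sec:search} prepares the algorithm, and Section~\ref{sec:select} builds the instances for the matching lower bound. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:conclusion} concludes.

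\section{Related Work}\label{sec:related}

\paragraph{Softmax Regression}
The analyses in \cite{dls23,swy23} start near the optimum. Softmax regression with many normalizers appears in \cite{gsx23}, where $A$ is a Kronecker product; here $A$ is an arbitrary rational matrix. Other monotone replacements for the exponential have been proposed to increase expressive power \cite{ggbs19}.

\paragraph{Matching Losses}
The squared loss of a single neuron can have exponentially many local minima, but a monotone activation has a matching loss that is convex \cite{ahw95}. For softmax, the matching loss is relative entropy \cite{kw01}. Part 3 of Theorem~\ref{thm:cold} shows that the soft-residual map has no such loss.

\paragraph{Existential Theories and Neural Networks}
Training networks with a hidden layer is $\exists\R$-complete \cite{akm21,bhj+23}. The closest earlier result is due to Hankala, Hannula, Kontinen and Virtema \cite{hhkv23}, who prove $\exists\R_{\exp}$-completeness for training sigmoid networks. Their instances have hidden neurons, and the architecture is part of the input. Verification of smooth networks is tied to the same theory in \cite{izbk23}. Feng \cite[Section 16]{fen26} encodes exponential arithmetic in the verification of a collection of attention heads, by letting an input occur both in a score and in a value. All these models can combine the outputs of different nonlinear units. Ours is one linear map followed by one fixed function, and every output is prescribed.

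\paragraph{Continuous Constraint Satisfaction}
Our gadgets are primitive positive definitions, a standard tool in constraint satisfaction. The way we obtain squares from reciprocals follows \cite{aam18}. Miltzow and Schmiermann \cite{ms21} show that addition and one well-behaved curved equation give $\exists\R$-hardness when a small constant and sign constraints are also available. Their method uses Taylor approximation near a point, whereas $\exists\R_{\exp}$-hardness leads us to define $\exp$ exactly on the whole line.

\paragraph{Decidability}
Macintyre and Wilkie \cite{mw96} proved that the theory of the real exponential field is decidable if its existential fragment is, and that both follow from Schanuel's conjecture. By Theorem~\ref{thm:complete}, exact fitting is therefore decidable if and only if that theory is. A proof of Schanuel's conjecture has recently been proposed; see the account in \cite{fen26}. None of our results depends on it.

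\section{Preliminary}\label{sec:preli}

Section~\ref{sub:facts} proves two elementary facts, and Section~\ref{sub:tools} states the results that we quote.

\paragraph{Notations}
We write $[n]:=\{1,\dots,n\}$, $\|A\|$ for the spectral norm, and $A^\dagger$ for the pseudoinverse. The function $u$ is an increasing bijection of $\R$ with $u'>1$, and $\psi$ is its inverse. We put $\rho:=-\psi(0)=0.567\ldots$, so that $e^{-\rho}=\rho$. The classes $\exists\R$ and $\exists\R_{\exp}$ consist of the problems with a polynomial-time many-one reduction to the existential theory of $(\R,+,\times,<,0,1)$, respectively of this structure with $\exp$. Running times count bit operations.

\subsection{Basic Facts}\label{sub:facts}

\begin{fact}[Softmax is a linear system]
If $u$ is replaced by $\exp$ in Definition~\ref{def:problem}, then the set of exact fits is empty or an affine space. Emptiness can be decided in polynomial time, and a nonempty set contains a point whose norm is at most exponential in a polynomial of the input length.
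\end{fact}
\begin{proof}
The targets must be positive, and the conditions are $(A_jx)_i-(A_jx)_1=\ln(b_{j,i}/b_{j,1})$. Factor refinement \cite{bds93} writes the right-hand side, in polynomial time, as $\sum_l c_l\ln q_l$ with integer vectors $c_l$ and pairwise coprime integers $q_l>1$. The $\ln q_l$ are linearly independent over $\Q$. So the system is solvable if and only if every $c_l$ lies in the column space of its rational matrix. The norm bound is Cramer's rule.
\end{proof}

\begin{fact}\label{fac:psi}
The inverse $\psi$ has the following properties.
\begin{itemize}
\item Part 1. $0<\psi'<1$. For $s\ge0$, we have $s/2\le e^{\psi(s)}\le1+s$ and $s\psi'(s)\le2$.
\item Part 2. For $s\ge1$, we have $0\le\ln s-\psi(s)\le2s^{-1/2}$.
\item Part 3. For $s_0\ge0$, $\psi$ extends holomorphically to the disc $|s-s_0|<(1+s_0)/8$, on which $|\psi(s)-\psi(s_0)|<1$.
\end{itemize}
\end{fact}
\begin{proof}
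{\bf Proof of Part 1.} Let $y=\psi(s)$. Then $\psi'(s)=1/(1+e^y)$, $s=e^y+y\le2e^y$, and $e^y\le\max\{1,s\}$.

{\bf Proof of Part 2.} Now $y\ge0$, and $\ln s-y=\ln(1+ye^{-y})\le ye^{-y}\le e^{-y/2}\le\sqrt{2/s}$.

{\bf Proof of Part 3.} With $a=e^{\psi(s_0)}$, we have
\begin{align*}
u(\psi(s_0)+\zeta)-s=(1+a)\zeta+a(e^\zeta-1-\zeta)-(s-s_0).
\end{align*}
On $|\zeta|=1$, the last two terms have total modulus at most $(e-2)a+(1+a)/4<1+a$, by Part 1. By Rouch\'e's theorem there is exactly one zero with $|\zeta|<1$, and it is simple. It is therefore holomorphic in $s$, and real for real $s$.
\end{proof}

\subsection{Tools from Previous Work}\label{sub:tools}

\begin{lemma}\label{lem:tools}
The following results are known.
\begin{itemize}
\item Part 1 (\cite[Lemma 9]{hhkv23}, after naming subterms). Real solvability of a conjunction of equations $x=1$, $x+y=z$, $xy=z$ and $y=e^x$ is $\exists\R_{\exp}$-complete.
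\item Part 2 (\cite{aam18}). Solvability of a conjunction of equations $x=1$, $x+y=z$ and $xy=1$, with all variables in $[1/2,2]$, is $\exists\R$-complete.
\item Part 3 (\cite{ren92}). Let a rational box in $\R^m$ and a rational polynomial $p$ of degree at most $D\ge2$ be given in $B$ bits. In time $(mD)^{O(m)}\poly(B,\log(1/\eta))$, one can decide whether $p\le0$ somewhere in the box and, if so, find a rational point of the box within distance $\eta$ of such a point.
\item Part 4 (\cite{ipz01} and the standard reduction from 3-SAT). Under ETH, there is $c_0>0$ such that Subset Sum on $q$ integers of $O(q)$ bits cannot be solved in time $2^{c_0q}\poly(q)$.
\end{itemize}
\end{lemma}

\section{Rewrite Samples as Equations}\label{sec:rewrite}

In this section, we set up the language in which the gadgets are written.

\begin{definition}[Systems]
For $k\in\{1,2,3\}$, let
\begin{align*}
v(g):=ge^{-g},\qquad \Phi_k(\delta):=ke^{(k+1)\delta}-(k+1)e^{k\delta}.
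\end{align*}
The constraint $S_k(g,\delta)$ says that $v(g)=\Phi_k(\delta)$ and $\delta\ne0$. We call $\delta$ its gap. A system is a finite set of homogeneous rational linear equations and constraints $S_k(g,\delta)$, where $g$ and $\delta$ are rational linear forms in the variables.
\end{definition}

The function $v$ increases from $-1$ to $0$ on $[-\rho,0]$, and it maps $[0,\infty)$ into $[0,1/e]$. Since $\Phi_k'(\delta)=k(k+1)e^{k\delta}(e^\delta-1)$, the function $\Phi_k$ increases from $-1$ to $\infty$ on $[0,\infty)$, and
\begin{align}\label{eq:taylor}
\Phi_k(\delta)=-1+0.5\,k(k+1)\delta^2+O(\delta^3)\qquad\text{as }\delta\to0 .
\end{align}

\begin{lemma}\label{lem:sample}
Given a system, let $\Pi$ be the orthogonal projector onto the solution space of its linear equations. In polynomial time we can build an instance with $n=2$ and one sample per constraint such that
\begin{itemize}
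\item Part 1. The sample of $S_k(g,\delta)$ has target $(\frac{k+1}{2k+1},\frac{k}{2k+1})$. Its logits are $p=g+(k+1)\delta$ and $q=g+k\delta$, evaluated at $\Pi x$.
\item Part 2. $x$ is an exact fit if and only if $\Pi x$ solves the system.
\item Part 3. At an exact fit, a sample with gap $\delta>0$ has normalizer at least $3\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1 defines the instance, since $\Pi$ is rational. The sample is fitted exactly when $ku(p)=(k+1)u(q)$ and $u(p)+u(q)\neq0$. We have
\begin{align*}
ku(p)-(k+1)u(q)= ke^p-(k+1)e^q-g= e^g(\Phi_k(\delta)-v(g)),
\end{align*}
where the first step follows from $kp-(k+1)q=-g$, and the second step follows from factoring out $e^g$. When this vanishes, the normalizer equals $(2k+1)(u(p)-u(q))$. Parts 2 and 3 now follow from $p-q=\delta$ and $u'>1$.
\end{proof}

\begin{definition}[Expressible functions]
A system with input variables $x$ and an output variable $y$ expresses a function $h$ on a set $X$ if the following hold.
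\begin{itemize}
\item Soundness. In every solution, $h(x)$ is defined and $y=h(x)$, whether or not $x\in X$.
\item Completeness. There is $c>0$ such that every $x\in X$ extends to a solution in which all gaps are at least $c$.
\end{itemize}
If these extensions can be chosen in one bounded set, we say that $h$ is boundedly expressible on $X$.
\end{definition}

To impose $y=h(x)$ means to add a copy of such a system with fresh auxiliary variables. By soundness, an imposed equation holds in every solution. For completeness of a larger system, it is enough to satisfy the imposed equations with their inputs in the corresponding sets $X$, and to keep any remaining gaps bounded below. Boundedness is inherited in the same way.

\section{The Exponential is Locally Expressible}\label{sec:local}

In this section, we first express $\mu(t):=\ln((1+e^t)/2)$ and then $\exp$, each on a short interval.

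Since $\Phi_1(\delta)=(e^\delta-1)^2-1$, two constraints $S_1$ with the same $g$ and different gaps $\delta,\delta'$ force $e^\delta+e^{\delta'}=2$. This already adds exponentials, but one of the gaps is negative, and so is its normalizer. Part 1 of the next lemma lets us reach a negative argument without using it as a gap.

\begin{lemma}\label{lem:identity}
Let $k\in\{1,2\}$ and $\delta,\gamma\in\R$. Put
\begin{align}\label{eq:prime}
\delta':=(k+1)\delta-(k+2)\gamma,\qquad \gamma':=k\delta-(k+1)\gamma .
\end{align}
\begin{itemize}
\item Part 1. If $\Phi_k(\delta)=\Phi_{k+1}(\gamma)$, then $\Phi_k(\delta')=\Phi_{k+1}(\gamma')$.
\item Part 2. If $t\ne0$ and $\Phi_{k+1}(\gamma'+t)=\Phi_{k+1}(\gamma')$, then
\begin{align*}
e^{-\gamma'}=\frac{k+1}{k+2}\cdot\frac{e^{(k+2)t}-1}{e^{(k+1)t}-1}.
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} For $z>0$, the quantity $z^{-k}(\Phi_{k+1}(\gamma+\ln z)-\Phi_k(\delta+\ln z))$ equals
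\begin{align*}
(k+1)e^{(k+2)\gamma}z^2-\big((k+2)e^{(k+1)\gamma}+ke^{(k+1)\delta}\big)z+(k+1)e^{k\delta}.
\end{align*}
This quadratic vanishes at $z=1$, so its other root is $z=e^{k\delta-(k+2)\gamma}$. At that root, $\delta+\ln z=\delta'$ and $\gamma+\ln z=\gamma'$.

{\bf Proof of Part 2.} The hypothesis rearranges to
\begin{align*}
(k+1)e^{(k+2)\gamma'}(e^{(k+2)t}-1)=(k+2)e^{(k+1)\gamma'}(e^{(k+1)t}-1),
\end{align*}
and we may divide because $t\neq0$.
\end{proof}

\begin{lemma}\label{lem:mu}
There is $\tau>0$ such that $\mu$ is boundedly expressible on $[\tau',\tau]$ for every $\tau'\in(0,\tau)$.
\end{lemma}
\begin{proof}
Write the input as $2t$, and add $S_1(g_0,t)$ with a fresh variable $g_0$. For each $k\in\{1,2\}$, take fresh variables $g,g',\delta,\gamma$, define the forms $\delta',\gamma'$ by Eq.~\eqref{eq:prime}, and add
\begin{align*}
S_k(g,\delta),\qquad S_{k+1}(g,\gamma),\qquad S_k(g',\delta'),\qquad S_{k+1}(g',\gamma'+t).
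\end{align*}
Let $\gamma'_k$ be the form $\gamma'$ in the $k$-th copy. The output is $y=-\gamma_1'-\gamma_2'$.

{\bf Proof of soundness.} The constraint $S_1(g_0,t)$ gives $t\ne0$. In each copy,
\begin{align*}
\Phi_{k+1}(\gamma')=\Phi_k(\delta')=\Phi_{k+1}(\gamma'+t),
\end{align*}
where the first step follows from the first two constraints and Part 1 of Lemma~\ref{lem:identity}, and the second step follows from the last two constraints. Part 2 of Lemma~\ref{lem:identity} then gives
\begin{align*}
e^y=\frac23\cdot\frac{e^{3t}-1}{e^{2t}-1}\cdot\frac34\cdot\frac{e^{4t}-1}{e^{3t}-1}=\frac{1+e^{2t}}2 .
\end{align*}

{\bf Proof of completeness.} Fix $k$. For $\gamma>0$, let $\delta>0$ solve $\Phi_k(\delta)=\Phi_{k+1}(\gamma)$. As $\gamma\to0$, Eq.~\eqref{eq:taylor} gives $\delta/\gamma\to\sqrt{(k+2)/k}$. Since $k(k+2)<(k+1)^2$, we get
\begin{align*}
\delta'/\gamma\to(k+1)\sqrt{(k+2)/k}-(k+2)>0,\qquad \gamma'/\gamma\to\sqrt{k(k+2)}-(k+1)<0 .
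\end{align*}
So there is $\gamma_0>0$ such that, for $\gamma\in(0,\gamma_0]$, we have $\delta'>0>\gamma'$ and $\Phi_k(\delta),\Phi_k(\delta')\in(-1,0]$. Let $g,g'\in[-\rho,0]$ and $\gamma''>0$ solve
\begin{align*}
v(g)=\Phi_k(\delta),\qquad v(g')=\Phi_k(\delta')=\Phi_{k+1}(\gamma'').
\end{align*}
The four constraints then hold with $t=t(\gamma):=\gamma''-\gamma'$.

The function $t(\gamma)$ is continuous and positive, and it tends to $0$ with $\gamma$. Hence it takes every value in $(0,t(\gamma_0)]$. The set on which $t(\gamma)\ge\tau'/2$ is a compact subset of $(0,\gamma_0]$. On it, all variables are bounded, and the gaps $\delta,\gamma,\delta',\gamma''$ have a positive lower bound.

Finally, $S_1(g_0,t)$ has a solution $g_0\in[-\rho,0]$ whenever $0<t\le\ln2$. We let $\tau/2$ be the minimum of $\ln2$ and the two values of $t(\gamma_0)$.
\end{proof}

\begin{lemma}\label{lem:localexp}
The function $\exp$ is boundedly expressible on some compact interval $J$ with nonempty interior.
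\end{lemma}
\begin{proof}
Let $r$ be the input. Add $S_1(g,\delta)$, put $p=g+2\delta$ and $q=g+\delta$, and impose $q-r=\mu(p-r)$. The output is $-g$. The two conditions say that $\delta\ne0$ and
\begin{align*}
e^p-2e^q=g,\qquad 2e^q=e^r+e^p .
\end{align*}
Thus $e^r=-g$, which proves soundness.

For $g\in(-\rho,0)$, let $\delta>0$ solve $\Phi_1(\delta)=v(g)$, and let $r=\ln(-g)$. Both equations hold, and $r<p$ because $q<p$. As $g\to-\rho$, we have $\delta\to0$, $p\to-\rho$ and $r\to\ln\rho=-\rho$. Hence $0<p-r\le\tau$ on some nondegenerate compact interval of values of $g$ inside $(-\rho,0)$, and Lemma~\ref{lem:mu} applies there. Let $J$ be the image of this interval under $g\mapsto\ln(-g)$.
\end{proof}

\section{Real Exponential Arithmetic is Expressible}\label{sec:global}

Section~\ref{sub:bounded} obtains constants, products and exponentials on bounded sets. Section~\ref{sub:unbounded} removes the bounds.

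\subsection{Bounded Arguments}\label{sub:bounded}

\begin{lemma}\label{lem:bounded}
The following functions are boundedly expressible.
\begin{itemize}
\item Part 1. $Q(y_1,y_2,y_3):=y_1y_2/y_3$, on a neighborhood of any given positive triple.
\item Part 2. The constant $1$, and hence every rational constant.
\item Part 3. $xy$ and $e^x$, on any given bounded set.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a rational number $r_0$ in the interior of $J$.

{\bf Proof of Part 1.} Take positive rationals $\lambda_1,\lambda_2,\lambda_3$, and let $\lambda_4=\lambda_1\lambda_2/\lambda_3$. Using Lemma~\ref{lem:localexp}, impose $\lambda_iy_i=e^{r_i}$ for $i\in[4]$, and add $r_4=r_1+r_2-r_3$. Every solution has $y_4=y_1y_2/y_3$. Choose $\lambda_1,\lambda_2,\lambda_3$ so that each $\lambda_iy_i$ is sufficiently close to $e^{r_0}$ at the given triple. Then $r_1,\dots,r_4\in J$ on a neighborhood of it.

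{\bf Proof of Part 2.} Choose an integer $H\ge1$ with $(1+1/H)r_0\in J$. With a fresh variable $r$, impose
\begin{align*}
z_{H+1}=e^{(H+1)r},\qquad z_H=e^{Hr},\qquad z_{i-1}=Q(z_i,z_i,z_{i+1})\quad(i=H,\dots,1).
\end{align*}
Each copy of $Q$ is taken around the triple obtained from $z_i=e^{ir_0/H}$, so $r=r_0/H$ extends to a solution with positive gaps. In every solution, downward induction gives $z_i=e^{ir}$. Hence $z_0=1$.

{\bf Proof of Part 3.} We use
\begin{align*}
xy=H^2\big(Q(1+x/H,1+y/H,1)-1-x/H-y/H\big),\qquad e^x=Q(e^{r_0+x/H},1,e^{r_0})^H .
\end{align*}
For a large integer $H$, all inputs lie in the sets allowed by Part 1 and Lemma~\ref{lem:localexp}. The $H$-th power is a fixed number of bounded multiplications.
\end{proof}

\subsection{Unbounded Arguments}\label{sub:unbounded}

The function $v$ maps a half-line into a bounded interval. This lets bounded arithmetic act on arbitrarily large numbers.

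\begin{lemma}\label{lem:global}
The following functions are expressible.
\begin{itemize}
\item Part 1. $v(p)$ and $e^{-p}$ on $[0,\infty)$.
\item Part 2. $1/p$ and $p^2$ on $[1,\infty)$.
\item Part 3. $xy$ on $\R^2$ and $e^x$ on $\R$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Add $S_1(p,\delta)$ and output $e^{2\delta}-2e^\delta$, which equals $v(p)$. For $p\ge0$, we can take $\delta\in[\ln2,\ln3]$, since $\Phi_1(\ln2)=0$ and $\Phi_1(\ln3)=3$. So Lemma~\ref{lem:bounded} supplies the two exponentials. Next,
\begin{align*}
e^{-p}=e\cdot v(p+1)-v(p),
\end{align*}
and both factors of the product are bounded.

{\bf Proof of Part 2.} Impose $y\cdot v(p)=e^{-p}$. This forces $yp=1$, and for $p\ge1$ both factors lie in $[0,1]$. For the square, impose $1/z=1/p-1/(p+1)$ and output $z-p$. This forces $z=p^2+p$, which is at least $1$ when $p\ge1$.

{\bf Proof of Part 3.} Add $x=p_1-p_2$. Every real $x$ has such a representation with $p_1,p_2\ge1$. The identity $x^2=2p_1^2+2p_2^2-(p_1+p_2)^2$ expresses the square on $\R$, and $4xy=(x+y)^2-(x-y)^2$ expresses the product. Finally, imposing $z\cdot e^{-p_1}=e^{-p_2}$ gives $z=e^x$.
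\end{proof}

\section{Searching over the Normalizers}\label{sec:search}

In this section, we reduce the cold-start problem to a search in $m$ variables. For $s\in\R^m$, define $Y(s)\in\R^{mn}$ by $Y(s)_{j,i}:=\psi(s_jb_{j,i})$. An exact fit with normalizers $s$ satisfies $Ax=Y(s)$. The map $Y$ is $1$-Lipschitz, since $\psi'<1$ and $\|b_j\|_2\le1$. We set
\begin{align*}
U:=2n\cdot3^{R^2},\qquad \eta:=\beta\epsilon/(280mn^3).
\end{align*}
The promised fit has logits at most $R^2$, so its normalizers lie in $[\beta,U]$.

\begin{lemma}\label{lem:approx}
The cube $[\beta,U]^m$ is covered by $O(\log U)^m$ rational boxes contained in $[\beta,\infty)^m$. For each box, we can compute in time $\poly(\N)$ a map $\wt Y$ with $\|\wt Y-Y\|_2\le\eta$ on the box, where $\wt Y(s)_{j,i}$ is a rational polynomial in $s_j$ of degree $O(\log(mn/\eta))$.
\end{lemma}
\begin{proof}
Starting at $\beta$, use consecutive intervals $[s_0,s_0+(1+s_0)/16]$. Each multiplies $1+s_0$ by $17/16$, so $O(\log U)$ of them cover $[\beta,U]$. The boxes are their products.

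On one interval, write $s=s_0+(1+s_0)\zeta/8$ with $\zeta\in[0,1/2]$. For $b\in[0,1]$, we have $b(1+s_0)\le1+bs_0$. By Part 3 of Fact~\ref{fac:psi} and Cauchy's estimate, the nonconstant Taylor coefficients of $\zeta\mapsto\psi(sb)$ have modulus at most $1$. Truncating at degree $D$ and rounding each coefficient to within $2^{-D-1}$ causes error at most $2^{1-D}$. We take $D=\lceil\log_2(2mn/\eta)\rceil$.

To compute the coefficients, approximate $\psi(s_0b)$ by bisection. The function $\kappa=\psi'=1/(1+e^\psi)$ satisfies $\kappa'=\kappa^3-\kappa^2$. So the derivatives of $\psi$ are integer polynomials in $\kappa$, which this recurrence produces in polynomial time.
\end{proof}

\begin{lemma}\label{lem:loss}
If $s\in[\beta,\infty)^m$ and $\|Ax-Y(s)\|_2\le5\eta$, then $x$ has positive normalizers and $L(x)\le\epsilon$.
\end{lemma}
\begin{proof}
Within distance $1$ of $\psi(s_jb_{j,i})$, Part 1 of Fact~\ref{fac:psi} gives $u'\le1+e(1+s_j)\le7s_j/\beta$. Hence $u(A_jx)=s_j(b_j+\xi_j)$ with $\|\xi_j\|_\infty\le\eta':=35\eta/\beta=\epsilon/(8mn^3)$. It follows that $\alpha_j(x)\ge s_j/2$ and
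\begin{align*}
\|f_j(x)-b_j\|_\infty=\frac{\|\xi_j-\langle\xi_j,{\bf 1}_n\rangle b_j\|_\infty}{1+\langle\xi_j,{\bf 1}_n\rangle}\le4n\eta' .
\end{align*}
Therefore $L(x)\le8mn^3\eta'^2\le\epsilon$.
\end{proof}

\section{A Normalizer Can Select from a List}\label{sec:select}

Section~\ref{sub:one} confines one normalizer to $M$ separate windows. Section~\ref{sub:many} uses $k$ such normalizers to choose one number from each of $k$ lists.

\subsection{One Sample}\label{sub:one}

\begin{definition}\label{def:select}
Let $k,M,W$ be positive integers with $M$ odd. Put $n:=4M$, $\nu:=1/(100kMW)$ and $K:=4/\nu^2$. Define $w\in\Q^n$ by $w_{2l-1}:=2K^{-2l}$ and $w_{2l}:=K^{-2l}$ for $l\in[2M]$. For $s>0$ and $y\in\R^n$, let
\begin{align*}
b&:=w/\langle w,{\bf 1}_n\rangle, & y(s)&:=\psi(sw),\\
\Delta_l(y)&:=y_{2l-1}-y_{2l}, & F(y)&:=y_n+2\sum_{i=1}^M(-1)^{i+1}\Delta_{2i}(y).
\end{align*}
The $i$-th window is $I_i:=(K^{4i-1},K^{4i+1})$, for $i\in[M]$.
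\end{definition}

The vectors $y(s)$ are exactly the logit vectors that fit $b$ with a positive normalizer. That normalizer is $s\langle w,{\bf 1}_n\rangle\ge3s/K^2$.

\begin{lemma}\label{lem:window}
Let $\theta(s):=\psi(2s)-\psi(s)$, so that $\Delta_l(y(s))=\theta(sK^{-2l})$.
\begin{itemize}
\item Part 1. For $s>0$, we have $0<\theta(s)\le\min\{s,2\ln2\}$. Moreover, $\theta(s)\le\nu$ for $s\le1/K$, and $|\theta(s)-\ln2|\le\nu$ for $s\ge K$.
\item Part 2. $|F(y(s))|>1/2$ outside the windows, and $F(y(s))$ has a zero in every window.
\item Part 3. Let $c_0=0$ and $c_1,\dots,c_M\in[-W,W]$, and let $G:=\sum_{l=1}^M(c_l-c_{l-1})\Delta_{2l-1}$. For $s\in I_i$, we have $|G(y(s))-c_i\ln2|\le0.02/k$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} This follows from Parts 1 and 2 of Fact~\ref{fac:psi}, since $1/K\le2K^{-1/2}=\nu$.

{\bf Proof of Part 2.} Suppose that $s$ lies in no window and that $r$ windows lie to its left. By Part 1, $\Delta_{2i}(y(s))$ is within $\nu$ of $\ln2$ for $i\le r$, and within $\nu$ of $0$ for $i>r$. If $r$ is odd, then $y(s)_n>-\rho$ gives
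\begin{align*}
F(y(s))\ge-\rho+2\ln2-2M\nu>1/2 .
\end{align*}
If $r$ is even, then $r<M$, so $sw_n\le1/K$ and $y(s)_n\le-\rho+\nu$. This gives
\begin{align*}
F(y(s))\le-\rho+(2M+1)\nu<-1/2 .
\end{align*}
In particular, $F(y(s))$ has opposite signs at the two ends of each window.

{\bf Proof of Part 3.} For $s\in I_i$, the value $\Delta_{2l-1}(y(s))$ is within $\nu$ of $\ln2$ for $l\le i$, and within $\nu$ of $0$ for $l>i$. The main terms telescope, and the error is at most $2MW\nu=0.02/k$.
\end{proof}

\subsection{Many Samples}\label{sub:many}

\begin{lemma}\label{lem:ksum}
Let $M$ be odd, and let $a_{j,i}$, for $j\in[k]$ and $i\in[M]$, be integers of at most $B$ bits. In time $\poly(k,M,B)$, we can build an input for Definition~\ref{def:cold} with $m=k+1$, $\beta=1/2$ and $\N\le\poly(k,M,B)$ such that
\begin{itemize}
\item Part 1. If $\sum_ja_{j,i_j}=0$ for some $i_1,\dots,i_k$, then the promise holds.
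\item Part 2. From any rational $x$ with positive normalizers and $L(x)\le\epsilon$, we can compute such indices in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
Put $c_{j,i}:=4a_{j,i}+1/(2k)$ and $W:=\lceil\max_{j,i}|c_{j,i}|\rceil$. Let $G_j$ be the form in Part 3 of Lemma~\ref{lem:window} for the list $c_{j,1},\dots,c_{j,M}$. All samples have the target $b$ of Definition~\ref{def:select}. Let $A$ be the orthogonal projector onto the rational subspace
\begin{align*}
V:=\Big\{(y^0,\dots,y^k)\in(\R^n)^{k+1}: F(y^j)=0\text{ for }j\in[k],\ \ \sum_{j=1}^kG_j(y^j)=\Delta_1(y^0)\Big\}.
\end{align*}
Let $R:=mn(4M+2)\lceil\log_2K\rceil$, and let $\epsilon$ be the largest power of two not exceeding $(\nu\min_ib_i)^2/128$. Then $\log(1/\epsilon)=O(M\log K)$, and the size bounds follow.

{\bf Proof of Part 1.} By Lemma~\ref{lem:window}, there are $s_j\in I_{i_j}$ with $F(y(s_j))=0$. Since $\sum_jc_{j,i_j}=1/2$, we have $\sum_jG_j(y(s_j))\in[0.32,0.37]$. Also $\theta(0.3)\le0.3$ and $\theta(K)\ge0.68$, so this sum equals $\Delta_1(y(s_0))$ for some $s_0\in[0.3K^2,K^3]$. Thus $x^*:=(y(s_0),\dots,y(s_k))\in V$ is an exact fit with normalizers at least $0.9$. By Part 1 of Fact~\ref{fac:psi}, its entries lie in $[-1,(4M+2)\ln K]$, so $\|x^*\|_2\le R$.

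{\bf Proof of Part 2.} Write $Ax=(y^0,\dots,y^k)\in V$ and $s_j:=\alpha_j(x)/\langle w,{\bf 1}_n\rangle>0$. From $L(x)\le\epsilon$, we get $u(y^j_i)=s_jw_i(1+\xi_{j,i})$ with $|\xi_{j,i}|\le\nu/8$. Therefore
\begin{align*}
|y^j_i-\psi(s_jw_i)|\le2|\ln(1+\xi_{j,i})|\le\nu/2,
\end{align*}
where the first step follows from $s\psi'(s)\le2$, and the second step follows from the bound on $\xi_{j,i}$. So each $\Delta_l(y^j)$ is within $\nu$ of $\Delta_l(y(s_j))$.

For $j\in[k]$, this gives $|F(y(s_j))|\le(2M+1)\nu<1/2$. Hence $s_j$ lies in some window $I_{i_j}$, and
\begin{align}\label{eq:read}
|G_j(y^j)-c_{j,i_j}\ln2|\le0.04/k .
\end{align}
On the other hand, $\sum_jG_j(y^j)=\Delta_1(y^0)\in[-\nu,2\ln2+\nu]$. So $\sum_jc_{j,i_j}$ lies in $(-1,3)$. It equals $1/2+4\sum_ja_{j,i_j}$, and therefore $\sum_ja_{j,i_j}=0$. Distinct values $c_{j,i}$ in one list differ by at least $4$, so Eq.~\eqref{eq:read} lets us read $a_{j,i_j}$ from the rational number $G_j(y^j)$.
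\end{proof}

\section{Main Result}\label{sec:main}

We now combine the preceding sections, beginning with an unrestricted number of samples.

\begin{theorem}[Exact fitting]\label{thm:complete}
Deciding whether an instance of Definition~\ref{def:problem} has an exact fit is $\exists\R_{\exp}$-complete. Moreover, there are absolute constants $\beta_0,C>0$ such that the following hold with $n=2$ and all targets in $\{(\frac23,\frac13),(\frac35,\frac25),(\frac47,\frac37)\}$.
\begin{itemize}
\item Part 1. It is $\exists\R_{\exp}$-hard to distinguish instances that have an exact fit with all normalizers at least $\beta_0$ from instances that have no exact fit.
\item Part 2. The distinction is $\exists\R$-hard if, in addition, $\|A\|\le C\sqrt m$ and the fit in the first case satisfies $\|x\|_\infty,\|Ax\|_\infty\le C$.
\item Part 3. Let $T_0=1$ and $T_{h+1}=e^{T_h}$. For every $h\ge1$, some instance with at most $Ch$ samples and bit length $\poly(h)$ has an exact fit, and all its exact fits satisfy $\|Ax\|_\infty\ge T_h/3$.
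\end{itemize}
\end{theorem}
\begin{proof}
The conditions $u(A_jx)=\alpha_j(x)b_j$ and $\alpha_j(x)^2>0$ give an existential sentence of polynomial length. So the problem is in $\exists\R_{\exp}$.

{\bf Proof of Part 1.} Take a conjunction as in Part 1 of Lemma~\ref{lem:tools}. Keep the additions, and impose the other equations by Part 2 of Lemma~\ref{lem:bounded} and Part 3 of Lemma~\ref{lem:global}. Every solution of the resulting system satisfies the conjunction. Conversely, every solution of the conjunction extends to a solution of the system. Only three fixed systems are copied, so its gaps can be taken to be at least an absolute positive constant. Lemma~\ref{lem:sample} turns the system into the required instance.

{\bf Proof of Part 2.} Start from Part 2 of Lemma~\ref{lem:tools}, and write each range condition as $(x-1/2)(2-x)=z^2$ with a fresh variable $z$. In a solution, all factors lie in $[-2,2]$. So we may use the bounded systems of Lemma~\ref{lem:bounded}, and all variables of the extended solution are $O(1)$. The logit forms have norm $O(1)$ and $\|\Pi\|\le1$, which gives the remaining bounds.

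{\bf Proof of Part 3.} Impose $z_0=1$ and $z_{i+1}=e^{z_i}$ for $0\le i<h$, and add $S_1(z_h,\delta)$, which can be satisfied because $z_h>0$. In every exact fit, the logits of this last sample satisfy $2q-p=z_h=T_h$.
\end{proof}

\begin{remark}
The theorem only concerns exact fits, so it applies to every nonnegative loss that vanishes exactly at the target. It also holds for $u(t)=e^t+\lambda t$ with any fixed rational $\lambda>0$, with constants depending on $\lambda$. Indeed, $v$ becomes $\lambda ge^{-g}$, the number $-\rho$ becomes the zero of $u$, and the bound in Lemma~\ref{lem:sample} becomes $3\lambda\delta$. The output in Lemma~\ref{lem:localexp} becomes $-\lambda g$. In Part 1 of Lemma~\ref{lem:global}, we enlarge the interval for $\delta$ and divide the output by $\lambda$. The remaining steps are unchanged.
\end{remark}

\begin{algorithm}[!ht]
\caption{Solving the cold-start problem of Definition~\ref{def:cold}.}\label{alg:cold}
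\begin{algorithmic}[1]
\Procedure{ColdStart}{$A,b_1,\dots,b_m,R,\beta,\epsilon$}
\State $P\gets I_{mn}-AA^\dagger$
\For{each box and its map $\wt Y$} \Comment{Lemma~\ref{lem:approx}}
\If{$\|P\wt Y(s)\|_2^2\le\eta^2$ for some $s$ in the box} \Comment{Part 3 of Lemma~\ref{lem:tools}}
\State $\wh s\gets$ a rational point of the box within distance $\eta$ of such an $s$
\State \Return $A^\dagger\wt Y(\wh s)$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Removing the warm start]\label{thm:cold}
The following statements hold.
\begin{itemize}
\item Part 1. Algorithm~\ref{alg:cold} solves the cold-start problem in time $\N^{O(m)}$.
\item Part 2. Under ETH, there is $c>0$ such that, for every sufficiently large fixed $m$, no algorithm solves the cold-start problem with $m$ samples in time $O(\N^{cm})$.
\item Part 3. For every odd $M\ge3$, some instance with $m=1$, $n=d=4M$ and $\|A\|=1$ has $M$ exact fits, no two of which are joined by a path of exact fits. The normalizer is at least $1$ on their convex hull. If a loss $\ell(f,b)\ge0$ vanishes exactly when $f=b$, then $\ell(f_1(x),b_1)$ is not convex on that hull.
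\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} The normalizers $s^*$ of the promised fit satisfy $PY(s^*)=0$, so some box passes the test. In any box that passes, $\|PY(s)\|_2\le2\eta$. Since $Y$ is $1$-Lipschitz, we get $\|PY(\wh s)\|_2\le3\eta$, and so $\|P\wt Y(\wh s)\|_2\le4\eta$. The output satisfies $Ax=\wt Y(\wh s)-P\wt Y(\wh s)$. Hence $\|Ax-Y(\wh s)\|_2\le5\eta$, and Lemma~\ref{lem:loss} applies. There are $\N^{O(m)}$ boxes, and each costs $\N^{O(m)}$ by Lemma~\ref{lem:approx} and Part 3 of Lemma~\ref{lem:tools}.

{\bf Proof of Part 2.} We use the standard splitting of Subset Sum. Divide the $q$ numbers into $k=m-1$ groups of nearly equal size, and list the subset sums of each group. Subtract the desired total from the first list, and pad all lists by repetition to the odd length $M=2^{\lceil q/k\rceil}+1$. Apply Lemma~\ref{lem:ksum}. The construction time and $\N$ are at most $2^{C_1q/k}\poly(q)$, for an absolute constant $C_1\ge1$.

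Run the supposed algorithm up to its time bound, decode its output, and accept only if the decoded numbers sum to zero. By Lemma~\ref{lem:ksum}, this decides Subset Sum. The algorithm takes time $2^{2C_1cq}\poly(q)$, because $m\le2k$. Decoding takes a fixed polynomial in this quantity and $\N$. For small $c$ and large $k$, this contradicts Part 4 of Lemma~\ref{lem:tools}.

{\bf Proof of Part 3.} Use Definition~\ref{def:select} with $k=W=1$, and let $A$ be the orthogonal projector onto $\ker F$. By Lemma~\ref{lem:window}, there are exact fits $x_i=y(s_i)$ with $s_i\in I_i$ for all $i\in[M]$. Along a path of exact fits starting at $x_i$, the normalizer is continuous and nonzero, so it stays positive. The logits are therefore $y(s)$ with $s$ continuous and $F(y(s))=0$, and $s$ cannot leave $I_i$.

On the convex hull, $Ax\ge y(s_1)$ entrywise, so the normalizer is at least $3s_1/K^2\ge1$. The loss vanishes at $x_1$ and $x_2$, and it is positive somewhere on the segment between them.
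\end{proof}

In particular, the Hessian of $L$ has a negative eigenvalue at a point where the normalizer is at least $1$. So the positive semidefiniteness announced in the abstract of \cite{swy23} does not hold for the unregularized loss. This is consistent with Lemma 7.1 of that paper, whose lower bound is negative.

\section{Conclusion}\label{sec:conclusion}

Adding a skip connection inside the softmax normalization changes exact fitting from a linear system into an $\exists\R_{\exp}$-complete problem. When a bounded exact fit is promised, the number of normalizers governs the cost of working without a warm start, which is $\N^{\Theta(m)}$ under ETH.

Our results concern the unregularized loss. The hardness results need many samples, and the ETH bound concerns algorithms whose dependence on $R$ and $\log(1/\epsilon)$ is polynomial. Algorithm~\ref{alg:cold} guarantees small loss, not closeness to a specified fit, and it does not run in input-sparsity time. We leave open whether that running time is possible for $m=1$ without a warm start, and whether completeness persists when $A$ is a Kronecker product.

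\begin{thebibliography}{GGBS19}

\bibitem[AAM18]{aam18} M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\R$-complete. In \emph{STOC}, 2018.

\bibitem[AHW95]{ahw95} P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In \emph{NIPS}, 1995.

\bibitem[AKM21]{akm21} M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is $\exists\R$-complete. In \emph{NeurIPS}, 2021. arXiv:2102.09798.

\bibitem[BDS93]{bds93} E. Bach, J. Driscoll, and J. Shallit. Factor refinement. \emph{Journal of Algorithms}, 15(2), 1993.

\bibitem[BHJ+23]{bhj+23} D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is $\exists\R$-complete. In \emph{NeurIPS}, 2023. arXiv:2204.01368.

\bibitem[DLS23]{dls23} Y. Deng, Z. Li, and Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

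\bibitem[Fen26]{fen26} P. Feng. Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913, 2026.

\bibitem[GGBS19]{ggbs19} O.-E. Ganea, S. Gelly, G. B\'ecigneul, and A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. arXiv:1902.08077, 2019.

\bibitem[GSX23]{gsx23} Y. Gao, Z. Song, and S. Xie. In-context learning for attention scheme: from single softmax regression to multiple softmax regression via a tensor trick. arXiv:2307.02419, 2023.

\bibitem[HHKV23]{hhkv23} T. Hankala, M. Hannula, J. Kontinen, and J. Virtema. Complexity of neural network training and ETR: extensions with effectively continuous functions. arXiv:2305.11833, 2023.

\bibitem[IPZ01]{ipz01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[IZBK23]{izbk23} O. Isac, Y. Zohar, C. Barrett, and G. Katz. DNN verification, reachability, and the exponential function problem. arXiv:2305.06064, 2023.

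\bibitem[KW01]{kw01} J. Kivinen and M. K. Warmuth. Relative loss bounds for multidimensional regression problems. \emph{Machine Learning}, 45(3), 2001.

\bibitem[MS21]{ms21} T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. In \emph{FOCS}, 2021. arXiv:2106.02397.

\bibitem[MW96]{mw96} A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}, A K Peters, 1996.

\bibitem[Ren92]{ren92} J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM Journal on Computing}, 21(6), 1992.

\bibitem[SWY23]{swy23} Z. Song, W. Wang, and J. Yin. A unified scheme of ResNet and softmax. arXiv:2309.13482, 2023.

\end{thebibliography}

\end{document}
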